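\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\ii}{\mathbf{i}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Cond}{Cond}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}

\title{A short proof of the cubic condition number bound\\
for a direct PinT algorithm with a BDF2 final step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The direct parallel-in-time algorithm of Zhong, Zhao and Shu diagonalizes
the matrix $B$ of $n-1$ centered differences followed by one BDF2 step on a
uniform grid. Their main theorem states that $B$ is diagonalizable and that
its eigenvector matrix $V$, normalized to have first row $(1,\dots,1)$,
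satisfies $\Cond_2(V)=\mathcal{O}(n^3)$. We give a short, self-contained
proof, with an explicit constant for all $n\ge3$. A closed formula expresses
$V^{-1}$ through $V^\top$, and Schur's inequality bounds $V$. No
interpolation, quadrature or eigenvalue asymptotics are needed for this
bound. A separate argument shows that, for large $n$, every eigenvector
matrix of $B$ has condition number at least a constant times
$n^3/\log^4n$. Hence the exponent $3$ is optimal.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

Direct parallel-in-time (PinT) algorithms compute all time levels of an
evolution problem simultaneously. In the approach of Maday and R{\o}nquist
\cite{MR}, the problem $u'+Au=f$ is discretized with $n$ time steps and
written as one system
\[
 (B\otimes I_x+I_t\otimes A)\boldsymbol{u}=\boldsymbol{b}.
\]
A factorization $B=VDV^{-1}$ with $D$ diagonal splits this system into $n$
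independent spatial problems, preceded by a multiplication by
$V^{-1}\otimes I_x$ and followed by one by $V\otimes I_x$. These two
multiplications amplify roundoff, so the usefulness of the method depends on
$\Cond_2(V)=\|V\|_2\|V^{-1}\|_2$. With geometrically graded steps, this
effect confines the method to small $n$ \cite{GHRR}.

Liu, Wang, Wu and Zhou \cite{LWWZ} used a boundary value method on a uniform
grid instead. For centered differences closed by a backward Euler step, they
expressed $V$ through Chebyshev polynomials and proved
$\Cond_2(V)=\mathcal{O}(n^2)$, by an analysis that includes estimates of each
individual eigenvalue. Zhong, Zhao and Shu \cite{ZZS} treated equations of
orders one to three with a BDF2 final step, a scheme that goes back to Fox
and Mitchell (see \cite{AV,LWWZ}). Their matrix is $B=\cB/\Delta t$, where
\begin{equation}\label{eq:B}
 \cB=\begin{bmatrix}
 0&\frac12&&&\\
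 -\frac12&0&\frac12&&\\
 &\ddots&\ddots&\ddots&\\
 &&-\frac12&0&\frac12\\
 &&\frac12&-2&\frac32
 \end{bmatrix}\in\mathbb{R}^{n\times n},\qquad n\ge3.
\end{equation}
The main theorem of \cite[Section 3]{ZZS} is that $\cB$ has $n$ distinct
eigenvalues and that $\Cond_2(V)=\mathcal{O}(n^3)$, where each eigenvector
has first entry $1$.

The argument in \cite{ZZS} has three parts. Distinctness is obtained from a
Schur complement and the inverse of a tridiagonal Toeplitz matrix. The norm
of $V$ is estimated entry by entry through $V^*V$, with the positions of the
eigenvalues taken from the starting values of a Newton iteration. Finally,
Lagrange interpolation and Gaussian quadrature are used to assert
$\|V^{-1}\|_2=\mathcal{O}(n^{1/2})$. This last intermediate estimate is false
(Theorem~\ref{thm:lower}), but the theorem itself is true. We know of no
other proof of it in the literature.

For the matrix \eqref{eq:B} and the same normalization of $V$, this paper
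contributes the following.

(I) One differentiation of the characteristic equation shows that the
eigenvalues are simple. It also yields the diagonal factor in a closed formula
$V^{-1}=\diag(d_j^{-1})V^\top H$, where $|d_j|\ge2n$ and $\|H\|_2=8$. Thus
$V^{-1}$ needs no analysis of its own.

(II) Schur's inequality for $\cB^{-1}$ replaces all estimates of the spacing
of the eigenvalues and gives $\|V\|_F^2\le500n^4$. Together with (I), this
proves $\Cond_2(V)\le2000n^3$ for every $n\ge3$.

(III) For large $n$, no rescaling of the eigenvectors can reduce the condition
number below a constant times $n^3/\log^4n$.

The Chebyshev form of the eigenvectors and the substitution
$\lambda=(y-y^{-1})/2$ are taken from \cite{LWWZ,ZZS}. Taking moduli in the
characteristic equation, and differentiating it to exclude multiple roots,
follows \cite[Theorem 3.2]{LWWZ}; a linear factor corresponding to
$N+3/\lambda$ below also occurs in \cite{ZZS}. Both papers use the
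Christoffel--Darboux formula. We use it without complex conjugation, which is
the classical route to discrete orthogonality \cite{Szego}. The only outside
result needed for (I) and (II) is Schur's inequality \cite{Schur}: the
eigenvalues $\mu_1,\dots,\mu_n$ of any $M\in\mathbb{C}^{n\times n}$ satisfy
\begin{equation}\label{eq:schur}
 \sum_{j=1}^n|\mu_j|^2\le\|M\|_F^2,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm.

Section~\ref{sec2} contains the whole proof of the main theorem.
Section~\ref{sec3} proves the lower bound (III), which is not used in
Section~\ref{sec2}. Section~\ref{sec4} gives the conclusions.

\section{The spectral decomposition of $B$}\label{sec2}

Since $B$ and $\cB$ have the same eigenvectors, we work with $\cB$.
Throughout, $n\ge3$, $N=2n-1$ and $\ii=\sqrt{-1}$. The coordinate vectors are
$e_1,\dots,e_n$, and $T_k$, $U_k$ are the Chebyshev polynomials of the first
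and second kind. Define polynomials in $\lambda$ by
\begin{equation}\label{eq:rec}
 p_{-1}=0,\qquad p_0=1,\qquad p_{k+1}-p_{k-1}=2\lambda p_k\quad(k\ge0),
\end{equation}
so that $p_k(\ii x)=\ii^kU_k(x)$. Put $P=(p_0,\dots,p_{n-1})^\top$ and
\begin{equation}\label{eq:q}
 s=p_{n-1}+p_{n-2},\qquad
 q=\tfrac12(p_n-3p_{n-1}+3p_{n-2}-p_{n-3})=\lambda s-2(p_{n-1}-p_{n-2}).
\end{equation}
The two forms of $q$ agree by \eqref{eq:rec}. Comparing \eqref{eq:rec} with
the rows of \eqref{eq:B} gives
\begin{equation}\label{eq:eig}
 (\lambda I-\cB)P(\lambda)=q(\lambda)e_n.
\end{equation}

Now write $\lambda=(y-y^{-1})/2$. Then \eqref{eq:rec} says that
$p_k+y^{-1}p_{k-1}$ is multiplied by $y$ at each step. Hence
\begin{equation}\label{eq:pk}
 p_k+y^{-1}p_{k-1}=y^k,\qquad
 p_k=\sum_{m=0}^k(-1)^my^{k-2m},\qquad
 (y+y^{-1})p_k=y^{k+1}-(-y)^{-k-1}.
\end{equation}
Because $2q$ is a third difference, the last formula gives
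\begin{equation}\label{eq:gh}
 2(y+y^{-1})\,q(\lambda)=g(y)-h(y),\qquad
 g=y^{n-2}(y-1)^3,\quad h=(-1)^{n-1}y^{-n-1}(y+1)^3.
\end{equation}

\begin{theorem}\label{thm:eig}
The matrix $\cB$ has $n$ distinct nonzero eigenvalues
$\lambda_1,\dots,\lambda_n$. They are the roots of $q$, and
$P_j=P(\lambda_j)$ are corresponding eigenvectors. The numbers
$d_j:=q'(\lambda_j)s(\lambda_j)$ satisfy
\begin{equation}\label{eq:d}
 d_j=2(-1)^{n-1}\frac{N+3/\lambda_j}{1+\lambda_j^2},\qquad |d_j|\ge2n.
\end{equation}
\end{theorem}

\begin{proof}
Let $q(\lambda)=0$. The two values of $y$ belonging to $\lambda$ have product
$-1$, so we may choose one with $r:=|y|\ge1$. By \eqref{eq:gh} we have $g=h$.
This excludes $y=\pm1$, so $\lambda\ne0$ and $h\ne0$. Taking moduli gives
\begin{equation}\label{eq:mod}
 r^N|y-1|^3=|y+1|^3,\qquad |h|^2=|gh|=8|\lambda|^3.
\end{equation}
Thus $|y+1|\ge|y-1|$, that is, $\re y\ge0$. Therefore
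$\re\lambda=\frac12(1-r^{-2})\re y\ge0$ and $|N+3/\lambda|\ge N$. Also $r<2$,
since otherwise $32\le r^N\le(r+1)^3/(r-1)^3\le27$.

Apply $y\,\mathrm{d}/\mathrm{d}y$ to the identity \eqref{eq:gh} and evaluate
at this root, where $q=0$ and $g=h$:
\begin{equation}\label{eq:der}
 (y+y^{-1})^2q'(\lambda)
 =h\Bigl(n-2+\frac{3y}{y-1}+n+1-\frac{3y}{y+1}\Bigr)
 =h\Bigl(N+\frac3\lambda\Bigr)\ne0.
\end{equation}
So every root of $q$ is simple, and $(y+y^{-1})^2=4(1+\lambda^2)\ne0$. Since
$\deg q=n$, the first two assertions follow from \eqref{eq:eig}.

At a root, \eqref{eq:q} gives $p_{n-1}=(2+\lambda)s/4$ and
$p_{n-2}=(2-\lambda)s/4$. By the first formula in \eqref{eq:pk},
\begin{equation}\label{eq:sh}
 y^n=yp_{n-1}+p_{n-2}=\frac{(y+1)^3}{8y}\,s,
 \qquad\text{that is,}\qquad sh=8(-1)^{n-1}.
\end{equation}
Multiplying \eqref{eq:der} by $s$ gives the formula for $d_j$. Finally,
$|y+y^{-1}|\le5/2$, so $|d_j|\ge32N/25\ge2n$.
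\end{proof}

This is the spectral description given in \cite{ZZS}. Indeed, the relations
$T_n=xU_{n-1}-U_{n-2}$ and $T_{n-1}=U_{n-1}-xU_{n-2}$ turn \eqref{eq:q} into
\[
 q(\ii x)=\ii^{n+1}\bigl[U_{n-1}(x)+\ii U_{n-2}(x)-\ii T_n(x)+T_{n-1}(x)\bigr].
\]
Hence $\lambda_j=\ii x_j$, where the $x_j$ are the $n$ distinct roots of the
bracket. These roots are invariant under $x\mapsto-\bar x$ because $q$ has
real coefficients. We have $B=VDV^{-1}$ with
\begin{equation}\label{eq:V}
 D=\frac1{\Delta t}\diag(\lambda_1,\dots,\lambda_n),\qquad
 V=[P_1,\dots,P_n]=\bigl[\ii^kU_k(x_j)\bigr]_{0\le k<n,\ 1\le j\le n}.
\end{equation}

To invert $V$, we introduce the real symmetric matrix
\[
 H=8\diag\bigl((-1)^{n-1},(-1)^{n-2},\dots,-1,0\bigr)
   +(e_{n-1}+e_n)(e_{n-1}+e_n)^\top.
\]
It is block diagonal, with scalar blocks $\pm8$ and a last block
$\bigl[\begin{smallmatrix}-7&1\\1&1\end{smallmatrix}\bigr]$ whose eigenvalues
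are $-3\pm\sqrt{17}$. In particular, $\|H\|_2=8$.

\begin{theorem}\label{thm:inv}
The inverse of the matrix $V$ in \eqref{eq:V} is
\begin{equation}\label{eq:inv}
 V^{-1}=\diag(d_1^{-1},\dots,d_n^{-1})\,V^\top H.
\end{equation}
\end{theorem}

\begin{proof}
Let $w_k=p_{k+1}(\lambda)p_k(\mu)-p_k(\lambda)p_{k+1}(\mu)$. By
\eqref{eq:rec}, $w_{-1}=0$ and
$w_k+w_{k-1}=2(\lambda-\mu)p_k(\lambda)p_k(\mu)$. An alternating sum gives
\[
 w_{n-2}=2(\lambda-\mu)\sum_{k=0}^{n-2}(-1)^{n-k}p_k(\lambda)p_k(\mu).
\]
Since $q=(\lambda-2)s+4p_{n-2}$, it follows that
\[
 q(\lambda)s(\mu)-q(\mu)s(\lambda)
 =(\lambda-\mu)s(\lambda)s(\mu)-4w_{n-2}
 =(\lambda-\mu)P(\lambda)^\top HP(\mu).
\]
Take $\mu=\lambda_j$. Evaluation at $\lambda=\lambda_l$ with $l\ne j$ gives
$P_l^\top HP_j=0$, and differentiation at $\lambda=\lambda_j$ gives
$P_j^\top HP_j=d_j$. Thus $V^\top HV=\diag(d_1,\dots,d_n)$.
\end{proof}

It remains to bound $V$. Its large columns will be controlled by the next
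lemma, which rests on the stability of the scheme for the equation $u'=f$.

\begin{lemma}\label{lem:sum}
The eigenvalues of $\cB$ satisfy $\sum_{j=1}^n|\lambda_j|^{-3}\le(5n/2)^3$.
\end{lemma}

\begin{proof}
Let $\cB u=f$ and put $u_0=0$. The first $n-1$ rows, and the sum of the last
two rows, read
\[
 u_{k+1}-u_{k-1}=2f_k\quad(1\le k\le n-1),\qquad
 u_n-u_{n-1}=\tfrac12(f_{n-1}+f_n).
\]
These relations link all indices in the single chain $0,2,4,\dots,5,3,1$.
Summing along the chain gives $|u_k|\le\frac52\|f\|_1$ for every $k$. Hence
all entries of $\cB^{-1}$ have modulus at most $5/2$. By \eqref{eq:schur},
\[
 \sum_j|\lambda_j|^{-3}\le\Bigl(\sum_j|\lambda_j|^{-2}\Bigr)^{3/2}
 \le\|\cB^{-1}\|_F^3\le(5n/2)^3.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
For every $n\ge3$, the eigenvector matrix $V$ in \eqref{eq:V} satisfies
\[
 \Cond_2(V)\le2000\,n^3.
\]
\end{theorem}

\begin{proof}
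\textbf{Step 1}: the entries of $V$. Fix an eigenvalue $\lambda$, take $y$ as
in the proof of Theorem~\ref{thm:eig}, so that $1\le r<2$, and let
$0\le k<n$. By \eqref{eq:pk}, $|(y+y^{-1})p_k|\le2r^n$ and
$|p_k|\le nr^{n-1}$. The identity $2=(y+y^{-1})-(y-1)^2/y$ combines these two
bounds into
\[
 |p_k|\le r^n+\frac n2\,|y-1|^2r^{n-2}.
\]
Both terms are controlled by \eqref{eq:mod}:
\[
 r^n=\frac{|y+1|^3}{r|h|}\le\frac{(r+1)^3}{r\sqrt8}\,|\lambda|^{-3/2}
 \le5|\lambda|^{-3/2},\qquad
 \bigl(|y-1|^2r^{n-2}\bigr)^2=|y-1|\,\frac{|y+1|^3}{r^3}\le24.
\]
Therefore $|p_k(\lambda_j)|\le5|\lambda_j|^{-3/2}+5n/2$ for all $j$ and all
$k<n$.

\textbf{Step 2}: the norm of $V$. The triangle inequality and
Lemma~\ref{lem:sum} give
\[
 \|V\|_F\le5\Bigl(n\sum_j|\lambda_j|^{-3}\Bigr)^{1/2}+\frac52n^2
 \le\Bigl(5\,(5/2)^{3/2}+\frac52\Bigr)n^2\le\sqrt{500}\,n^2.
\]

\textbf{Step 3}: the condition number. By \eqref{eq:d} and \eqref{eq:inv},
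$\|V^{-1}\|_2\le\frac4n\|V\|_2$. Hence
$\Cond_2(V)\le\frac4n\|V\|_F^2\le2000\,n^3$.
\end{proof}

\section{Optimality of the exponent}\label{sec3}

The eigenvalues are distinct, so up to the order of its columns every
eigenvector matrix of $B$ has the form $V\Gamma$ with $\Gamma$ diagonal and
invertible. A single eigenvalue near the origin gives a lower bound for all
of these matrices.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all sufficiently large $n$
and every invertible diagonal matrix $\Gamma$,
\[
 \|V^{-1}\|_2\ge\frac{c\,n}{\log^2n},\qquad
 \Cond_2(V\Gamma)\ge\frac{c\,n^3}{\log^4n}.
\]
\end{theorem}

\begin{proof}
\textbf{Step 1}: a small eigenvalue. Choose $\varepsilon\in\{0,1\}$ with
$(-1)^\varepsilon=(-1)^{n-1}$, and consider the rectangle
\[
 K=\bigl\{\zeta\in\mathbb{C}:\ 1\le N\re\zeta\le3\log(3N),\quad
 N|\im\zeta|\le3\pi\bigr\}.
\]
On $K$, the function $\omega(\zeta)=(e^\zeta+1)/(e^\zeta-1)$ has positive
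real part, and $|\omega|\le1+2/(e^{1/N}-1)\le3N$. For large $n$ we also have
$|\omega|\ge e$ on $K$, because $K$ shrinks to $0$. With the principal
logarithm, the continuous map
\[
 \zeta\longmapsto\bigl(3\log\omega(\zeta)+\ii\pi\varepsilon\bigr)/N
\]
therefore sends $K$ into itself. By Brouwer's theorem it has a fixed point
$\zeta$. Then $y=e^\zeta$ satisfies $|y|>1$ and $g(y)=h(y)$. By
\eqref{eq:gh}, $\sinh\zeta$ is an eigenvalue $\lambda_j$. Since
$|\sinh\zeta|\ge\sinh\re\zeta$, we have
\[
 1/N\le|\lambda_j|=\mathcal{O}(n^{-1}\log n).
\]
In particular, $|d_j|=\mathcal{O}(n)$ by \eqref{eq:d}.

\textbf{Step 2}: its eigenvector. At $\lambda=\lambda_j$, multiply the
recurrence \eqref{eq:rec} by $\overline{p_k}$, take real parts and sum over
$0\le k\le n-2$. The sum telescopes to
\[
 2\re\lambda_j\sum_{k=0}^{n-2}|p_k|^2
 =\re\bigl(p_{n-1}\overline{p_{n-2}}\bigr)
 =\frac{4-|\lambda_j|^2}{16}\,|s|^2
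 =\frac{4-|\lambda_j|^2}{2|\lambda_j|^3},
\]
where $|s|^2=8|\lambda_j|^{-3}$ by \eqref{eq:mod} and \eqref{eq:sh}. Hence
$\|P_j\|_2^2\ge\frac12|\lambda_j|^{-4}$ for large $n$.

\textbf{Step 3}: the lower bounds. By \eqref{eq:inv}, row $j$ of $V^{-1}$ is
$P_j^\top H/d_j$. All eigenvalues of $H$ have modulus greater than $1$, so
this row has norm at least $\|P_j\|_2/|d_j|$. The product of the norms of
column $j$ of $V\Gamma$ and row $j$ of $(V\Gamma)^{-1}$ does not depend on
$\Gamma$. Thus
\[
 \|V^{-1}\|_2\ge\frac{\|P_j\|_2}{|d_j|},\qquad
 \Cond_2(V\Gamma)\ge\frac{\|P_j\|_2^2}{|d_j|},
\]
and Steps 1 and 2 complete the proof.
\end{proof}

\section{Conclusions}\label{sec4}

For the matrix \eqref{eq:B}, the bound $\Cond_2(V)=\mathcal{O}(n^3)$ of
\cite{ZZS} follows from the closed formula \eqref{eq:inv} and Schur's
inequality. The exponent $3$ cannot be lowered under any normalization of the
eigenvectors, although a factor $\log^4n$ remains between our upper and lower
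bounds. Once the eigenvalues are known, \eqref{eq:rec}, \eqref{eq:d} and
\eqref{eq:inv} also produce $V$ and $V^{-1}$ in $\mathcal{O}(n^2)$ arithmetic
operations without solving a linear system. The floating-point behavior of
this procedure has not been studied here.

\begin{thebibliography}{9}

\bibitem{MR}
Y.~Maday, E.~M. R{\o}nquist, Parallelization in time through tensor-product
space-time solvers, C. R. Math. Acad. Sci. Paris 346 (2008) 113--118.

\bibitem{GHRR}
M.~J. Gander, L.~Halpern, J.~Rannou, J.~Ryan, A direct time parallel solver
by diagonalization for the wave equation, SIAM J. Sci. Comput. 41 (2019)
A220--A245.

\bibitem{LWWZ}
J.~Liu, X.-S. Wang, S.-L. Wu, T.~Zhou, A well-conditioned direct PinT
algorithm for first- and second-order evolutionary equations, Adv. Comput.
Math. 48 (2022) 16; arXiv:2108.01716.

\bibitem{ZZS}
S.-Z. Zhong, Y.-L. Zhao, Q.-Y. Shu, A direct PinT algorithm for higher-order
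nonlinear time-evolution equations, arXiv:2507.05743 (2025).

\bibitem{AV}
A.~O.~H. Axelsson, J.~G. Verwer, Boundary value techniques for initial value
problems in ordinary differential equations, Math. Comp. 45 (1985) 153--171.

\bibitem{Szego}
G.~Szeg\H{o}, Orthogonal Polynomials, 4th ed., American Mathematical Society,
Providence, RI, 1975.

\bibitem{Schur}
I.~Schur, \"Uber die charakteristischen Wurzeln einer linearen Substitution
mit einer Anwendung auf die Theorie der Integralgleichungen, Math. Ann. 66
(1909) 488--510.

\end{thebibliography}
\end{document}
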